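# Stability of Maximum Causal Entropy Inverse Reinforcement Learning in Queuing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether maximum discounted causal entropy inverse reinforcement learning turns a stable controller of a queuing network into a stable policy. The answer depends on the growth of the queue-length features. If all of them are superlinear and penalized, the soft Bellman policy stabilizes every network with spare capacity, at every discount factor. If one is linear, an effective horizon of order $\epsilon^{-(1+\sigma)}$ suffices, where $\epsilon$ is the spare capacity and $\sigma$ is the largest exponent. This order is necessary already for two servers. When the feature is the total backlog, we identify the critical reward weight as the discount factor tends to one. For a single feature, these results show that what matters is how the expert compares with uniformly random actions. An expert that does worse can have a transient imitator even though both the expert and the random policy are stable.**

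## I. Introduction

Maximum causal entropy inverse reinforcement learning (IRL) explains demonstrations by the most random policy that reproduces their feature expectations [2]. Bloem and Bambos [1] introduced its discounted version, maximum discounted causal entropy (MDCE) IRL, whose solutions are soft Bellman policies (see also [3]). They tested it on a two-server queuing network, with queue lengths raised to the powers $1$ and $1.5$ as features. Their buffers are finite, so stability does not arise. With unbounded buffers it is in doubt, because a soft Bellman policy discounts the distant future and takes every wasteful action with positive probability.

The closest earlier results concern other policies or systems. MaxWeight policies [4], their generalizations [5], and certain Gibbs randomizations [6], [7] are throughput optimal, but they do not optimize a discounted objective. Value iteration gives stable network policies when suitably initialized [8]. For deterministic systems, the discounted value function is a Lyapunov function if the discount factor is near one [9] or the cost is built from a control Lyapunov function [10]. We borrow this idea. For unbounded stochastic systems, Shah et al. [11] obtain stable learning by assuming a drift condition for the optimal policy, and Che et al. [12] report that learned softmax policies can fail to stabilize networks. We know of no stability criterion for soft Bellman policies in queuing networks, or for the policies that MDCE IRL infers there.

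We give such criteria. Theorems 1–4 treat given reward weights and include two sharp thresholds, one for the horizon and one for the weight. Corollary 1 and Theorems 5–6 treat weights inferred from an expert.

Section II sets up the model, and Section III poses the problem. Sections IV and V treat given and inferred weights, respectively. Section VI gives examples, and Section VII concludes.

## II. Preliminary Definitions and Assumptions

### A. Controlled Queuing Networks

The state $x\in\mathbf Z_+^d$ lists the contents of $d$ buffers, and $|x|=\sum_i x_i$ is the *backlog*. Each buffer feeds one successor or the exit, and routes have no cycles. Put $R_{ij}=1$ if $i$ feeds $j$, and $R_{ij}=0$ otherwise.

The action set $\mathcal A$ is finite. Given action $a$, buffer $i$ receives an external arrival with probability $\lambda_i<1$ and a service opportunity with probability $\mu_i(a)<1$, all independently. An opportunity moves one job onward if the buffer was nonempty at the start of the step. Shared servers are encoded in $\mathcal A$, so the model includes switches and re-entrant lines. We assume that the flow vector $\nu=(I-R^\top)^{-1}\lambda$ is positive.

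For a distribution $p$ on $\mathcal A$, let
$$\mu(p)=\sum_a p(a)\mu(a),\qquad b(p)=\lambda-(I-R^\top)\mu(p).$$
We assume throughout that the network has *slack* $\epsilon\in(0,1)$: some $p^\circ$ has $b_i(p^\circ)\le-\epsilon$ for all $i$. This implies $\mu(p^\circ)>\nu$.

Buffer $i$ *can be held* if every action has a counterpart with $\mu_i=0$ and all other service probabilities unchanged. We write $e_i$ for unit vectors and $c,C$ for positive constants that may change between occurrences.

### B. Soft Bellman Policies

The reward is $-h(x)-g(x,a)$, where
$$h(x)=\sum_i\theta_i x_i^{\sigma_i},\qquad \sigma_i\ge1,\qquad 0\le g\le\bar g.$$
Thus a positive weight penalizes a queue, and $g$ collects any bounded features. Let $\sigma^*=\max_i\sigma_i$.

Entropy and reward share the discount factor $\gamma\in(0,1)$. The *horizon* is $T=\gamma/(1-\gamma)$. It is the mean of an independent random time $\tau$ with $\mathbf P(\tau=t)=(1-\gamma)\gamma^t$.

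Let $K(p)\in[0,\log|\mathcal A|]$ be the relative entropy of $p$ with respect to the uniform distribution $p^U$. In cost form, the soft Bellman equation is
$$J(x)=h(x)+\min_p\Big\{K(p)+\sum_a p(a)\big[g(x,a)+\gamma P_aJ(x)\big]\Big\},\tag{1}$$
where $P_a$ is the transition operator. The minimizer is the soft Bellman policy
$$\pi(a|x)\propto\exp\big(-g(x,a)-\gamma P_aJ(x)\big).$$

Jumps are bounded, so (1) defines a contraction in the supremum norm weighted by $(n+|x|)^{\sigma^*}$, for large $n$. We take $J$ to be its fixed point. Iterating (1) shows that $J$ is the least expected discounted sum of $h+g+K$ over all causal policies, including those that use auxiliary randomness.

Let $\mathcal D\phi(x)=\mathbf E_x\phi(X_1)-\phi(x)$ be the drift under $\pi$, and put $G=(1-\gamma)J-h$. Equation (1) gives
$$\gamma\,\mathcal DJ(x)\le G(x)-K(\pi(\cdot|x)).\tag{2}$$
For any policy, with action distributions $p_t$, optimality gives
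$$G(x)\le \mathbf E_x\big[h(X_\tau)-h(x)+K(p_\tau)\big]+\bar g.\tag{3}$$

### C. Stability

Under $\pi$, each possible arrival or service can occur alone with positive probability. The chain is therefore irreducible. We call $\pi$ *stable* if the chain is positive recurrent. If it is transient, then $|X_t|\to\infty$ almost surely.

**Fact 1** (Foster's criterion [13]): If $\phi$ is bounded below and $\limsup_{|x|\to\infty}\mathcal D\phi(x)<0$, then $\pi$ is stable.

**Fact 2** (martingale strong law): If $\phi(X_t)$ has bounded increments and $\mathcal D\phi\ge c$ everywhere, then $\liminf_t\phi(X_t)/t\ge c$ almost surely.

### D. State-Independent Policies

Suppose that actions are drawn independently from a fixed $p$. Counting every opportunity at the buffers that feed $i$ as an arrival bounds buffer $i$ from above by a walk
$$Z_{t+1}=(Z_t-\xi_t)^++\alpha_t .$$
The pairs $(\alpha_t,\xi_t)\in\{0,\dots,d\}\times\{0,1\}$ are i.i.d., and $v=\mathbf E(\alpha_t-\xi_t)$ equals $b_i(p)$.

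**Lemma 1:** Let such a walk start at $z$, and let $\sigma\ge1$. With $C$ depending only on $d$ and $\sigma$:

(a) If $v\ge0$, then $\mathbf EZ_t\le z+vt+C\sqrt t$.

(b) If $v\le-\epsilon$, then $\mathbf EZ_t^\sigma\le z^\sigma+C\epsilon^{-\sigma}$.

(c) For any $v$, $z^{1-\sigma}(\mathbf EZ_\tau^\sigma-z^\sigma)\to\sigma vT$ as $z\to\infty$.

*Proof:* Let $S_t=\sum_{s<t}(\alpha_s-\xi_s)$ and $W_t=\max_{s\le t}(S_t-S_s)$. Considering the last wasted opportunity gives $Z_t\le z+1+W_t$. Doob's inequality now proves (a).

For (b), Hoeffding's lemma and the maximal inequality for the reversed walk give
$$\mathbf P(W_t\ge y)\le \exp\big(-8\epsilon y/(d+1)^2\big).\tag{4}$$
By Taylor's formula, $Z_t^\sigma$ is a supermartingale until $Z$ enters $[0,L]$, where $L=C/\epsilon$. Paths that have not entered by time $t$ contribute at most $z^\sigma$. By the strong Markov property and (4), the others contribute at most $\sup_s\mathbf E(L+1+W_s)^\sigma\le C\epsilon^{-\sigma}$.

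Finally, $Z_t=z+S_t$ for $t\le z$, and $|Z_t-z|\le dt$ always. Dominated convergence gives (c). ∎

## III. The Imitation Stability Problem

Start the network empty and fix one feature $f(x)=\sum_i w_ix_i^{\sigma_i}$ with $w_i>0$. Let $m$ and $m_U$ be the values of $\mathbf Ef(X_\tau)$ under the expert and the uniform policy. These are discounted feature expectations multiplied by $1-\gamma$. MDCE IRL maximizes discounted causal entropy subject to $\mathbf Ef(X_\tau)=m$. We assume that $m$ lies strictly between the smallest and largest achievable values.

Let $m(\theta)$ be the value under the soft Bellman policy for $h=\theta f$ and $g=0$. It is continuous, because the fixed point of (1) is continuous in $\theta$. Adding the optimality inequalities for two weights shows that it is nonincreasing. Optimality also puts it within $\log|\mathcal A|/|\theta|$ of the relevant extreme value.

Hence some $\hat\theta$ has $m(\hat\theta)=m$. Its policy minimizes the Lagrangian and therefore solves the MDCE problem. We call it the *imitator*, and we ask when it is stable. Since $m(0)=m_U$, we have the following.

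**Fact 3:** If $m<m_U$, then $\hat\theta>0$. If $m>m_U$, then $\hat\theta<0$.

## IV. Stability of Soft Bellman Policies

### A. Positive Weights

**Theorem 1:** Suppose that every $\theta_i>0$.

(a) If every $\sigma_i>1$, then $\pi$ is stable for every $\gamma$.

(b) Otherwise $\pi$ is stable whenever
$$\epsilon T\min_{i:\sigma_i=1}\theta_i>\log|\mathcal A|+\bar g+C\sum_i\theta_i\epsilon^{-\sigma_i},$$
where $C$ depends only on $d$ and the exponents.

*Proof:* Using $p^\circ$ in (3) gives
$$G(x)\le\log|\mathcal A|+\bar g+\sum_i\theta_i\phi_i(x_i),$$
where $\phi_i(z)=\mathbf EZ_\tau^{\sigma_i}-z^{\sigma_i}$ for the walk bounding buffer $i$. Lemma 1(b) gives $\phi_i\le C\epsilon^{-\sigma_i}$. By Lemma 1(c), the limit of $\phi_i$ is $-\infty$ if $\sigma_i>1$, and is at most $-\epsilon T$ if $\sigma_i=1$. Under either hypothesis, $\limsup_{|x|\to\infty}G(x)<0$. Since $J\ge0$, (2) and Fact 1 apply. ∎

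### B. Negative Weights

With superlinear features, one weight of the wrong sign destroys stability, however small it is.

**Theorem 2:** Suppose that every $\sigma_i>1$, that $\mathcal N=\{i:\theta_i<0\}$ is nonempty, and that each buffer in $\mathcal N$ can be held. Then $\pi$ is transient for every $\gamma$.

*Proof:* Constants here may depend on all parameters, but not on $x$. Put
$$M_i=(1+x_i)^{\sigma_i-1},\qquad M=\max_{\theta_i\ne0}M_i,\qquad \Theta=\sum_{\theta_i\ne0}(1+x_i)^{\sigma_i}.$$
We first show that
$$G\le C-cM.\tag{5}$$
Let $d_i$ count the buffers upstream of $i$, and let $\kappa\in(0,1)$. Choose $j\in\mathcal N$ to maximize $\kappa^{d_j}M_j$. Then $M_j\ge\kappa^d\max_{i\in\mathcal N}M_i$, and each $i\in\mathcal N$ upstream of $j$ has $M_i\le\kappa M_j$.

In (3), use $p^\circ$ modified to hold every buffer of $\mathcal N$ that is not upstream of $j$. The contributions are bounded as follows.

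- A buffer with $\theta_i>0$ contributes at most $C-cM_i$, by Lemma 1(c).
- A held buffer never shrinks, so it contributes at most zero.
- Buffer $j$ gains a job within $d$ steps with probability at least $c$, because $\nu_j>0$. It contributes at most $-cM_j$.
- Each remaining buffer of $\mathcal N$ contributes at most $CM_i\le C\kappa M_j$.

These constants do not depend on $\kappa$. Taking $\kappa$ small proves (5).

Under every policy, $|h(X_t)-h(x)|\le C(1+t)^{\sigma^*}M(x)$. Thus $U=-J$ satisfies $|U+h/(1-\gamma)|\le CM$, and its increments from $x$ are at most $CM(x)$ in absolute value. Large $U$ forces large $M$. By (2) and (5), there is $U_0$ such that $\mathcal DU\ge c_1M$ on $\{U\ge U_0\}$.

Start at $x=ne_j$, with $j\in\mathcal N$ and $n$ large. After decreasing $c_1>0$, we have $U(x)\ge c_1\Theta(x)$. Define
$$B_t=\Theta(x)+\sum_{s<t}M(X_s),\qquad \rho=1-1/\sigma^*.$$
Then $\Theta(X_t)\le CB_t$, so $M(X_t)\le CB_t^\rho$.

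Let $N_t$ be the martingale part of $U(X_t)$, with $N_0=0$. The martingale $\sum_{s<t}(N_{s+1}-N_s)/B_{s+1}$ has variance at most
$$C\,\mathbf E\sum_s(B_{s+1}-B_s)B_{s+1}^{\rho-2}\le CB_0^{\rho-1}.$$
For large $n$, Doob's inequality and summation by parts show that, with probability at least $1/2$, we have $|N_t|\le c_1B_t/2$ for all $t$. On this event, induction gives $U(X_t)\ge c_1B_t/2\ge U_0$ for all $t$. Since $B_t\ge t$, the chain is transient. ∎

### C. The Critical Horizon

The order of the bound in Theorem 1(b) is attained by a network of the form used in [1]. Buffer 1 feeds buffer 2, with $\lambda_1=\mu-2\epsilon>0$ and $\lambda_2=0$. Buffer 2 is served with probability $\mu$. The action *release* serves buffer 1 with probability $\mu$ and has $g=0$. The action *recirculate* holds buffer 1 and has $g=\bar g\ge0$. This network has slack $\epsilon$.

**Theorem 3:** Let $h(x)=\theta_1x_1+\theta_2x_2^\sigma$ with positive weights. Assume that $\sigma>1$, or that $\sigma=1$ and $\theta_2>\theta_1$. There are $c,C$, independent of $\epsilon$ and $\gamma$, such that:

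(a) If $T\ge C\epsilon^{-(1+\sigma)}$, then $\pi$ is stable.

(b) If $1+T\le c\epsilon^{-(1+\sigma)}$, then the backlog grows linearly almost surely.

*Proof:* Part (a) follows from Theorem 1(b). For (b), we show that $\pi$ keeps buffer 2 so short that its server starves.

*1) The benefit of a release.* Let $\Delta(x)=J(x+e_1)-J(x+e_2)$. Copying actions under common randomness preserves the order of states, so $J(x)\le J(x+e_2)$.

A system started at $x+e_1$ can copy the optimal system started at $x$, except that it recirculates whenever the latter's first buffer is empty. The two systems then always differ by $e_1$. Hence
$$\Delta\le B:=(\theta_1+\bar g+\log2)(1+T).$$

*2) The benefit disappears beyond a threshold.* The function
$$k(y)=\theta_2\big((y+1)^\sigma-y^\sigma\big)-\theta_1$$
is nondecreasing, and $k(y)\ge cy^{\sigma-1}$ for $y\ge n_0$, for some $n_0\ge1$. Fix $\alpha\in(0,1)$ so that changing the release probability by at most $\alpha$ changes $K$ by at most $k(n_0)/2$.

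Let $n\ge n_0$ be the least integer for which $\kappa=\alpha\mu k(n)/2$ satisfies $\kappa n^2\ge B$. Then
$$n\le C(1+T)^{1/(1+\sigma)}.\tag{6}$$
Set $\psi(y)=\kappa((2n-y)^+)^2$ and $\chi=\sup_{x_2\ge n}(\Delta(x)-\psi(x_2))^+$. We have $\chi\le B$, and states with $x_2=n$ contribute zero.

Let $x_2>n$. Suppose that $\pi$ releases with probability $p$ at $x+e_2$. In (1) at $x+e_1$, use the release probability $p+\alpha(1-p)$, and couple the two steps.

If the system at $x+e_2$ releases and $x_1\ge1$, the two systems make the same move. Otherwise they merge with probability at least $\alpha\mu$. With independent Bernoulli$(\mu)$ variables $\xi,\xi'$, this gives
$$\Delta(x)\le-\tfrac12k(n)+\gamma\chi+\max\big\{\mathbf E\psi(x_2+\xi'-\xi),\ (1-\alpha\mu)\psi(x_2-1)\big\}.$$
The first entry of the maximum is at most $\psi(x_2)+\kappa/2$. The second is at most $\psi(x_2)+\kappa/(\alpha\mu)$, because $2s-\alpha\mu s^2\le1/(\alpha\mu)$ for all $s$. Therefore $\chi\le\gamma\chi$, so $\chi=0$. In particular, $\Delta(x)\le0$ when $x_2\ge2n$.

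At a state with $x_1\ge1$ and $x_2>2n$, the log-odds of release equal $\bar g$ plus $\gamma\mu$ times an average of such values of $\Delta$. So $\pi$ recirculates there with probability at least $q=1/(1+e^{\bar g})$.

*3) Starvation.* Define
$$F(x)=|x|-\sum_{y=0}^{x_2-1}\Big(\frac14+\frac{(2n-y)^+}{8n}\Big).$$
Moving a job into buffer 2 decreases $F$. Using the largest possible release probability in each case gives
$$\mathcal DF(x)+2\epsilon\ge\begin{cases}\mu/2,&x_2=0,\\ \mu(1-\mu)/(8n),&1\le x_2\le2n,\\ \mu q/4,&x_2>2n.\end{cases}$$
By (6), a small enough $c$ in (b) makes $\mathcal DF$ uniformly positive. Since $F\le|x|$, Fact 2 finishes the proof. ∎

### D. The Critical Weight

We return to general networks and take $h=\theta|x|$, with $\theta\ge0$ and $g=0$. Then $\eta=\theta T$ is the discounted saving from removing one job. We compare it with the entropy that must be given up to serve that job.

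Let $p^*$ solve
$$k^*=\min\{K(p):\mu(p)\ge\nu\}.\tag{7}$$
Jiang and Walrand [6] use this maximum entropy problem to tune random access protocols.

Write the multipliers of (7) as $u=z-Rz\ge0$, so that $z_i$ sums the multipliers along the route from $i$. Then $z^\top b(p)=u^\top(\nu-\mu(p))$. Lagrange duality gives $k^*=\max_{z\in\mathcal C}\ell(z)$, where $\mathcal C=\{z:z\ge Rz\}\subset\mathbf R_+^d$ and
$$\ell(z)=\min_p\big[K(p)+z^\top b(p)\big]=-\log\Big(\frac1{|\mathcal A|}\sum_a e^{-z^\top b(a)}\Big).$$
Using $p^\circ$ shows that
$$\ell(z)\le\log|\mathcal A|-\epsilon\|z\|_\infty\quad\text{on }\mathcal C.\tag{8}$$

Let $\eta_-\le\eta_+$ be the extreme values of $\|z\|_\infty$ over the maximizers. They coincide when the maximizer is unique, for example when the vectors $\mu(a)$ affinely span $\mathbf R^d$.

**Lemma 2:** With $C$ depending only on $d$, and with $z$ ranging over $\mathcal C$,
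$$\sup_xG(x)\le\max_{\|z\|_\infty\le\eta}\ell(z)+\frac{C\eta}{\sqrt T},\qquad \limsup_{|x|\to\infty}G(x)\le\max_{\|z\|_\infty=\eta}\ell(z)+\frac{C\eta}{\sqrt T}.$$

*Proof:* For the first bound let $\mathcal I=\emptyset$. For the second let $\mathcal I=\{i\}$ and $x_i\to\infty$, for each $i$ in turn. Choose $p$ and $0\le r\le\mu(p)$ such that $v=\lambda-(I-R^\top)r$ has $v_j\ge0$ for $j\notin\mathcal I$. The choice $r=0$ is always allowed.

Run the policy $p$. If $\xi_j(t)$ indicates an opportunity and $E_j(t)$ counts external arrivals before $t$, the cumulative service counts obey
$$D_j(t+1)=\min\Big\{D_j(t)+\xi_j(t),\ x_j+E_j(t)+\sum_lR_{lj}D_l(t)\Big\}.$$
This recursion is monotone in the opportunities. Thinning them to rates $r$ can therefore only increase the backlog. Applying Lemma 1(a) and (c) to the thinned network, (3) yields
$$G(x)\le K(p)+\eta\mathbf 1^\top v+C\theta\sqrt T+o(1).$$
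The last term is absent when $\mathcal I=\emptyset$. Otherwise it depends on $x$ only through $x_i$.

By the minimax theorem on the compact convex set $\{(p,r):0\le r\le\mu(p)\}$, the least allowed value of $K(p)+\eta\mathbf 1^\top v$ is
$$\sup_{z\le\eta\mathbf 1,\ z_{\mathcal I}=\eta}\ \min_p\big[K(p)+z^\top\lambda-\mu(p)^\top(z-Rz)^+\big].$$
Given such a $z$, define $z'_j=\max\{z_j,(Rz')_j\}$, working backward from the exits. Then $z'\in\mathcal C$, $z\le z'\le\eta\mathbf 1$, and $z'-Rz'\le(z-Rz)^+$. The inner minimum is thus at most $\ell(z')$. Since $\theta\sqrt T=\eta/\sqrt T$, both bounds follow. ∎

**Theorem 4:** For each $\delta>0$ there is $T_0$ such that, for $T\ge T_0$:

(a) If $\theta T\ge\eta_++\delta$, then $\pi$ is stable.

(b) If $0\le\theta T\le\eta_--\delta$, then the backlog grows linearly almost surely.

(c) If $\mu(p^U)>\nu$, then $\pi$ is stable for every $\theta>0$.

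*Proof:* Fix a maximizer $z^*$ and set $L(x)=\gamma J(x)-z^{*\top}x$. The multipliers are nonnegative, so wasted opportunities can only increase the drift of $z^{*\top}x$:
$$\mathcal D(z^{*\top}x)\ge z^{*\top}b(\pi(\cdot|x)).\tag{9}$$
Combining (2), (9), and $\ell(z^*)=k^*$ gives
$$\mathcal DL\le G-k^*.\tag{10}$$
Also, $\gamma J=\eta|x|+TG$ and $|G|\le d\eta+\log|\mathcal A|$. Hence $L$ has bounded increments, and it is bounded below if $\eta\ge\eta_+$.

For (a), compactness and (8) give $\ell(z)\le k^*-c\|z\|_\infty$ for all $z\in\mathcal C$ with $\|z\|_\infty\ge\eta_++\delta$. Lemma 2 and (10) then give
$$\limsup_{|x|\to\infty}\mathcal DL(x)\le-\eta\big(c-C/\sqrt T\big),$$
and Fact 1 applies.

For (c), $k^*=\eta_+=0$ and $\ell(z)\le u^\top(\nu-\mu(p^U))\le-c\|z\|_\infty$ on all of $\mathcal C$. The same argument covers every $\eta>0$.

For (b), the maximum of $\ell$ over $z\in\mathcal C$ with $\|z\|_\infty\le\eta_--\delta$ is less than $k^*$. For large $T$, Lemma 2 and (10) give $\mathcal DL\le-c$ everywhere. Apply Fact 2 to $-L\le z^{*\top}x$. ∎

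## V. Stability of Imitators

### A. Superlinear Features

**Corollary 1:** Suppose that every $\sigma_i>1$, and let $\gamma$ be arbitrary. If $m<m_U$, the imitator is stable. If $m>m_U$ and every buffer can be held, it is transient.

*Proof:* Combine Fact 3 with Theorems 1(a) and 2. ∎

Neither conclusion depends on whether the expert is stable.

### B. The Backlog Feature

Now let $f=|x|$. The sign of $\hat\theta$ no longer settles the question, but the expert's data still certify stability.

**Theorem 5:** There is $C$, depending only on the network, such that the imitator is stable whenever $m<m_U$ and $T\ge C(1+m)^4$.

In particular, if the expert's long-run mean backlog is finite and below that of the uniform policy, then its imitator is stable for all $\gamma$ near one. The proof uses a tradeoff in the spirit of Berry and Gallager [14]: keeping a critically loaded queue short requires a definite amount of control.

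*Proof:* Fact 3 gives $\hat\theta>0$. If $\mu(p^U)>\nu$, use Theorem 4(c). Otherwise some constraint of (7) is tight, say $\mu_i(p^*)=\nu_i$. By Theorem 4(a), it suffices to rule out $\eta\le\eta_++1$, so suppose this holds.

For any polynomially bounded $\phi$, the Markov property gives
$$\mathbf E\,\mathcal D\phi(X_\tau)=\big(\mathbf E\phi(X_\tau)-\phi(0)\big)/T.\tag{11}$$
Let $\rho(x)$ be the relative entropy of $\pi(\cdot|x)$ with respect to $p^*$. Since $p^*(a)\propto e^{-z^{*\top}b(a)}$,
$$\rho(x)=K(\pi(\cdot|x))+z^{*\top}b(\pi(\cdot|x))-k^*.$$
We also have $\mathbf EK(\pi(\cdot|X_\tau))\le G(0)$. For $T\ge(1+m)^4$, relations (9) and (11) and Lemma 2 give
$$\mathbf E\rho(X_\tau)\le G(0)-k^*+\eta_+m/T\le C/\sqrt T.\tag{12}$$

Let $y(x)$ count the jobs in buffer $i$ or upstream of it. Its mean increment is at least $\nu_i-\mu_i(\pi(\cdot|x))$, which is at least $-\sqrt{2\rho(x)}$ by Pinsker's inequality. Its increments are bounded, and the independent arrivals give them variance at least $c$.

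Put $n=1+m$ and $\phi(y)=n^2(e^{-y/n}-1)+ny$. Then $\phi(0)=0$, $0\le\phi'\le n$, and $\phi''=e^{-y/n}$. Taylor's formula gives
$$\mathcal D(\phi\circ y)\ge ce^{-y/n}-n\sqrt{2\rho}.$$
Take expectations at time $\tau$, where $\mathbf Ey(X_\tau)\le m$. By (11), (12), and Jensen's inequality,
$$c\le CnT^{-1/4}+n^2/T.$$
This is impossible when $T/n^4$ is large enough. ∎

A long horizon does not rescue the imitation of an expert that does worse than the uniform policy. Consider one buffer with arrival probability $\lambda$ and two actions, *serve* (with success probability $\mu>2\lambda$) and *hold*. Serving with a fixed probability $q>\lambda/\mu$ gives the stationary mean
$$\bar m(q)=\frac{\lambda(1-\lambda)}{q\mu-\lambda}.$$

**Theorem 6:** In this queue, if $\liminf_{\gamma\to1}m>\bar m(1/2)$, then the imitator is transient for all $\gamma$ near one.

*Proof:* The queue starts empty, so $m_U\le\bar m(1/2)$. Thus $\hat\theta<0$ for $\gamma$ near one. Put $\eta=|\hat\theta|T$ and $D(x)=\gamma(J(x)-J(x+1))$.

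Under common actions and randomness, queues started at $x$ and $x+1$ differ by one job for at least $x$ steps. They have merged by the time the larger one is empty. Letting each copy the optimal actions of the other gives
$$\eta(1-\gamma^x)\le D(x)\le\eta\big(1-\mathbf E_{x+1}\gamma^\zeta\big),\tag{13}$$
where $\zeta$ is the hitting time of zero under $\pi$.

At $x\ge1$, the log-odds of holding are $\mu[(1-\lambda)D(x-1)+\lambda D(x)]$. The probability of serving is therefore at least $1/(1+e^{\eta\mu})$, and it tends to this value as $x\to\infty$. If $\mu/(1+e^{\eta\mu})<\lambda$, this birth-and-death chain has positive limiting drift and is transient.

Suppose instead that the opposite inequality holds along a sequence $\gamma\to1$. Then $\eta$ is bounded, and the drift is nonpositive at every $x\ge1$. Upward steps have probability at least $c_0=\lambda(1-\mu)$. For $s=(c_0T)^{-1/2}$ and $x\ge1$, it follows that
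$$\mathbf E_xe^{-sX_1}\ge(1+c_0s^2)e^{-sx}=e^{-sx}/\gamma.$$
Optional stopping gives $\mathbf E_x\gamma^\zeta\ge e^{-sx}$. By (13), $D(x)\le C(x+1)/\sqrt T$.

Fix $q\in(\lambda/\mu,1/2)$. The imitator serves with probability at least $q$ whenever $1\le x\le c\sqrt T$, where $c$ depends on $q$. It can thus be coupled below the queue that serves with probability $q$, until the latter exceeds $c\sqrt T$. Using $X_t\le t$, (4), and a union bound over time,
$$m\le\bar m(q)+C\,\mathbf E[\tau^2]\,e^{-c\sqrt T}=\bar m(q)+o(1).$$
Letting $q\uparrow1/2$ contradicts the hypothesis. ∎

## VI. Examples

### A. The Two-Server Network

The numerical rates in [1] overload the second server, so no policy could stabilize that instance with unbounded buffers. We keep its topology and take constant service probabilities that leave slack.

With the exponents $(1,1.5)$ of [1], Theorem 3 shows that balanced servers need a horizon of order $\epsilon^{-5/2}$. Raising the first exponent by any amount removes this requirement, by Theorem 1(a).

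With the backlog feature, only the first constraint of (7) can be tight. If a release succeeds with probability $\mu_1$, the threshold in Theorem 4 is
$$\eta_-=\eta_+=\frac1{\mu_1}\max\Big\{0,\ \log\frac{\lambda_1}{\mu_1-\lambda_1}\Big\}.$$

### B. A Single Queue

Take $\lambda=0.2$ and $\mu=0.8$. The uniform policy is stable with mean backlog $0.8$. An expert that serves with probability $0.45$ is stable with mean backlog $1$. Its imitator is transient for every $\gamma$ under the feature $x^{1.5}$, and for all $\gamma$ near one under the feature $x$. If the expert serves with probability $0.55$, the imitator is stable in both cases.

## VII. Conclusions

Matching discounted queue-length features does not transfer stability from an expert to its imitator. With a single superlinear feature and buffers that can be held, stability is decided by comparing the expert with the uniform policy. With linear features it also depends on the horizon, for which we found the sharp worst-case order, and on the weight, for which we found the limiting threshold under the backlog feature.

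These results suggest a safeguard for the gradient algorithms of [1]. If all queue-length features are superlinear and their weights are kept strictly penalizing, every exactly computed soft Bellman iterate is stable.

Two points remain open. We do not know the best exponent in Theorem 5, and we have proved its counterpart, Theorem 6, only for one buffer.

## References

[1] M. Bloem and N. Bambos, "Infinite time horizon maximum causal entropy inverse reinforcement learning," in *Proc. IEEE Conference on Decision and Control*, 2014.

[2] B. D. Ziebart, J. A. Bagnell, and A. K. Dey, "Modeling interaction via the principle of maximum causal entropy," in *Proc. International Conference on Machine Learning*, 2010.

[3] Z. Zhou, M. Bloem, and N. Bambos, "Infinite time horizon maximum causal entropy inverse reinforcement learning," *IEEE Trans. on Automatic Control*, vol. 63, 2018.

[4] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. on Automatic Control*, vol. 37, 1992.

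[5] S. Meyn, "Stability and asymptotic optimality of generalized MaxWeight policies," *SIAM Journal on Control and Optimization*, vol. 47, 2009.

[6] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. on Networking*, vol. 18, 2010.

[7] D. Shah and J. Shin, "Randomized scheduling algorithm for queueing networks," *Annals of Applied Probability*, vol. 22, 2012.

[8] R.-R. Chen and S. Meyn, "Value iteration and optimization of multiclass queueing networks," *Queueing Systems*, vol. 32, 1999.

[9] R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Trans. on Automatic Control*, vol. 62, 2017.

[10] T. Westenbroek, F. Castañeda, A. Agrawal, S. Sastry, and K. Sreenath, "Lyapunov design for robust and efficient robotic reinforcement learning," in *Proc. Conference on Robot Learning*, 2022.

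[11] D. Shah, Q. Xie, and Z. Xu, "Stable reinforcement learning with unbounded state space," in *Proc. Learning for Dynamics and Control*, 2020.

[12] E. Che, J. Dong, and H. Namkoong, "Differentiable discrete event simulation for queuing network control," arXiv:2409.03740, 2024.

[13] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[14] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. on Information Theory*, vol. 48, 2002.
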